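\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{On Exact Flow Networks of Almost Linear Size for\\ Kantorovich-Wasserstein Distances between Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kantorovich-Wasserstein distance of order one between histograms with $n$ bins is the value of a minimum cost flow on any network whose shortest paths reproduce the ground distance. For the 1-norm and the $\infty$-norm, $O(n)$ arcs suffice. For the Euclidean norm, the exact network of Bassetti, Gualandi, and Veneroni has about $\frac{6}{\pi^2}n^2$ arcs. We prove that auxiliary nodes remove almost all of this gap. In every fixed dimension, the Euclidean metric on a cubic grid of $n$ points is \emph{exactly} the restriction of the shortest path metric of an undirected weighted graph with $n^{1+o(1)}$ edges. The same holds for every smooth, positively curved norm, and directed networks of the same size represent exactly the Wasserstein distances of all orders $p>1$. In the plane we also show that (i) every strictly convex norm requires $\Omega(n\log n)$ arcs, and (ii) on each grid some norm requires $\Omega(n^2)$ arcs. The construction combines a recursion from parametric shortest paths with a locally decodable code over the reals, which stores the irrational distances in the edge lengths.
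\end{abstract}

\section{Introduction}

The Transportation Problem between two histograms with $n$ bins is a linear program with $n^2$ variables. If the cost is the shortest path distance of a network, it can be replaced by an uncapacitated minimum cost flow problem with one variable per arc \cite{AMO}. Since minimum cost flows with polynomially bounded integer data can be computed in almost linear time \cite{Chen}, the number of arcs is the natural measure of such a formulation.

Bassetti, Gualandi, and Veneroni \cite{BGV} asked how small the network can be made when the bins form a square grid. They obtained exact networks of linear size for the 1-norm and the $\infty$-norm. For the Euclidean norm, they joined two bins whenever their difference has coprime coordinates. This network is exact, but it keeps a fraction $6/\pi^2$ of all arcs, and their computations with it ran out of memory on $256\times256$ images. They therefore turned to subnetworks with $O(L^2n)$ arcs and relative error of order $L^{-2}$.

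There are good reasons to expect exactness to cost $\Omega(n^2)$ arcs. If the nodes are points of Euclidean space and the arcs are segments, then each of the $\Theta(n^2)$ lines spanned by the grid needs an arc of its own. Abstract nodes do not help for a generic point set, because its $\binom n2$ distances are linearly independent over $\mathbb Q$ and must all be sums of arc costs.

In this paper, we show that abstract nodes do help on the grid, almost as much as is possible. Our main result (Theorem~\ref{thm:main}) gives, in every fixed dimension, an undirected graph with
\[
 n\,\exp\big(O((\log n\,\log\log n)^{3/4})\big)=n^{1+o(1)}
\]
edges in which the distance between any two bins equals their Euclidean distance. The graph does not depend on the histograms. Thus the optimal exponent for exact Euclidean networks is $1$. We also show that the factor $n^{o(1)}$ cannot be replaced by a constant, and that no such theorem holds uniformly over all norms.

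\paragraph{Related Works}
The linear-size network for the 1-norm is due to Ling and Okada \cite{LO}. For separable costs in dimension $d$, such as the squared Euclidean distance, Auricchio et al.\ \cite{ABGV} gave an exact network with $dn^{1+1/d}$ arcs, which underlies the recent exact algorithm of Jacobs and Phillips \cite{JP}. Theorem~\ref{thm:p} lowers this exponent to $1+o(1)$ and does not need separability. For the Euclidean distance itself we know of no earlier exact network of subquadratic size. The literature on sparse graphs for this distance allows a multiplicative error \cite{LS} or an additive one; see \cite{PT} and its references. Small exact emulators are known for unit-Monge matrices \cite{CGMW}, whose entries are integers with bounded differences.

Our proof borrows from three other areas. The recursion in which three copies of a network act on a shared, shifted index is adapted from the lower bound for parametric shortest paths of Carstensen \cite{Car} and Mulmuley and Shah \cite{MS}. We refer to Gajjar and Radhakrishnan \cite{GR}, who also pass to undirected graphs by raising all costs uniformly. Computing in a register that already holds other data is the idea of catalytic computation \cite{BCKLS}, and locally decodable codes play a related role in algorithms for tree evaluation \cite{CM,HPR}. Our code is a variant of matching vector codes \cite{DGY}, built on the spheres of Behrend \cite{Beh}. Finally, the $\Omega(n\log n)$ bound uses the argument of Pippenger and Valiant \cite{PV} for shifting graphs.

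\paragraph{Outline}
Section~\ref{sec:back} fixes the notation and describes the main ideas. Section~\ref{sec:results} states the results, proves the lower bounds, and reduces the upper bounds to a local statement, Proposition~\ref{prop:local}. Section~\ref{sec:theory} proves that proposition. Section~\ref{sec:concl} lists some open questions.

\section{Background}\label{sec:back}

We write $[k]=\{0,\dots,k-1\}$ and denote the Euclidean norm by $|\cdot|$. The set of bins is $\CL_N=[N]^d$, where $d\ge2$ is fixed, and $n=N^d$. A nonzero lattice vector is \emph{primitive} if it is not an integer multiple of a shorter lattice vector. Asymptotic notation refers to $n\to\infty$, with constants depending only on $d$ and on the ground cost. We assume throughout that $n$ is large.

\subsection{Wasserstein distances as minimum cost flows}

For probability vectors $\mu,\nu$ on $\CL_N$ and a cost $c$, let $\CW_c(\mu,\nu)$ be the minimum of $\sum c(x,y)\pi(x,y)$ over all couplings $\pi$ of $\mu$ and $\nu$. Let $G$ be a directed network with nonnegative arc costs, in which every bin has a source node and a sink node, possibly equal. Let $F_G(\mu,\nu)$ be the least cost of an uncapacitated flow with supplies $\mu$ at the sources, demands $\nu$ at the sinks, and conservation elsewhere.

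We say that $G$ \emph{realizes} $c$ if, for all bins $x,y$, the distance in $G$ from the source of $x$ to the sink of $y$ is $c(x,y)$. In this case
\begin{equation}\label{eq:WF}
 \CW_c(\mu,\nu)=F_G(\mu,\nu)\qquad\text{for all }\mu,\nu.
\end{equation}
Indeed, a coupling can be routed along shortest paths, and a flow decomposes into paths and cycles. An undirected edge stands for two opposite arcs.

A network is \emph{layered} of \emph{depth} $L$ if its nodes lie in layers $0,\dots,L$ and each arc goes from a layer to the next. In intermediate constructions we allow negative costs.

\subsection{Exact networks with auxiliary nodes: main ideas}

As in \cite{BGV}, it suffices to provide a path of the correct length for each primitive displacement, without creating shortcuts. A path with displacement $v$ and cost $c$ is not a shortcut if $c-\lambda(v)\ge0$ for the supporting functional $\lambda$ of the norm at $v$. For each fixed $\lambda$ this \emph{reduced cost} is additive along paths, which makes it suitable for an induction.

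We expand the direction of $v$ in a large base and add one digit at a time. A path cannot remember the new digit, since that would multiply the size of the network by the base at every step. Instead, it guesses the digit many times, each time adding it to a register and removing it again. The register is paid for by restricting positions to a sublattice, so it initially holds a coset of the starting point. The curvature of the norm makes inconsistent guesses expensive.

This produces the right cost up to a small error, which depends on the direction in an irregular way. To cancel it, we store the table of errors in a locally decodable code whose coordinates are indexed by the register. The path visits a few coordinates, and the costs that it pays there add up to the exact correction. Remark~\ref{rem:code} explains why some code of this kind is unavoidable.

\section{Exact Computation of $\CW_c$ between Histograms}\label{sec:results}

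We call a norm on $\R^d$ \emph{round} if, away from the origin, it is of class $C^3$ and its Hessian has rank $d-1$. The Euclidean norm is round. Put
\[
 \Sigma(n)=\exp\big((\log n\,\log\log n)^{3/4}\big)=n^{o(1)}.
\]

\subsection{Euclidean and other round ground distances}\label{ssec:one}

\begin{theorem}\label{thm:main}
Let $\|\cdot\|$ be a round norm on $\R^d$. There is an undirected graph $G$ with positive edge lengths and at most $n\,\Sigma(n)^{O(1)}$ edges, whose vertex set contains $\CL_N$, such that
\[
 \operatorname{dist}_G(x,y)=\|x-y\|\qquad\text{for all }x,y\in\CL_N.
\]
In particular, \eqref{eq:WF} holds for $c(x,y)=\|x-y\|$.
\end{theorem}

\subsection{Wasserstein distances of order $p>1$}\label{ssec:p}

\begin{theorem}\label{thm:p}
Let $\|\cdot\|$ be a round norm on $\R^d$ and let $p>1$ be real. The cost $\|x-y\|^p$ on $\CL_N$ is realized by an acyclic network with at most $n\,\Sigma(n)^{O(1)}$ arcs.
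\end{theorem}

\subsection{Lower bounds}\label{ssec:low}

Here the source and the sink of each bin coincide, as in Theorem~\ref{thm:main}, but the network may be directed.

\begin{theorem}\label{thm:low}
Let $d=2$.
\begin{itemize}
\item[(i)] Every network that realizes a strictly convex norm on $\CL_N$ has $\Omega(n\log n)$ arcs.
\item[(ii)] For each $N$ there is a norm such that every network realizing it on $\CL_N$ has $\Omega(n^2)$ arcs.
\end{itemize}
The constants in both bounds are absolute.
\end{theorem}

\subsection{Proofs of Sections~\ref{ssec:one} and~\ref{ssec:p}}

Let $b=\lceil(\log n\log\log n)^{1/4}\rceil$ and $t=b^2$, and choose a prime $q$ with $t^22^b<q\le 2t^22^b$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
 K=q^t,\qquad k=\Big\lfloor\frac{2^{bt}}{t4^b}\Big\rfloor,\qquad T=q^{b+1},\qquad D=T^3K,\\
 \eta=T^{-2},\qquad \eps=K^{-5},\qquad \delta=K^{-7}.
\end{gathered}
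\end{equation}
Then $\log K=\Theta(b^3)$, $\log T=\Theta(b^2)$, and $\log(D/k)=O(b^2\log b)$. Hence $K=\Sigma(n)^{O(1)}$, $D=K^{1+o(1)}$, and
\begin{equation}\label{eq:budget}
 T^m=K^{o(1)},\qquad (2D/k)^m=K^{O(1)}\qquad\text{whenever } m=O(b/\log b).
\end{equation}
Let $h\in\{d-1,d\}$, and let $\Omega\subset\R^h$ be the ball of radius $K^{-6}$ about the origin.

\begin{proposition}\label{prop:local}
Let $\Lambda\subset\R\times\R^h$ be a lattice generated by vectors of length $O(1)$, with covolume $1/M$, where $M=O(n)$. Let $\varphi\in C^2(\Omega)$ satisfy $\|\nabla^2\varphi-2I\|_{\rm op}\le\eps$. Let $X,Y\subset\Lambda$ be nonempty, with $|y-x-(1,0)|\le\delta$ for all $x\in X$, $y\in Y$.

Then there is a layered network with real costs, first layer $X$, last layer $Y$, depth $K^{o(1)}$, and at most $K^{O(1)}M$ arcs, with the following property. If $y-x=(r,w)$, then every path from $x$ to $y$ costs at least $r\varphi(w/r)$. If $y-x$ is primitive in $\Lambda$, then some path has exactly this cost.
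\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each power of two $R$ with $1\le R\le\sqrt d\,N$, tile $\R^d$ by half-open cubes of side $c_0\delta R$, where $c_0$ is a small constant. Consider the ordered pairs of tiles that contain bins $x^0,y^0$ with $R\le|y^0-x^0|<2R$. There are $K^{O(1)}n/R^d$ such pairs. Fix one, let $X,Y$ be its two sets of bins, and put $v^0=y^0-x^0$ and $\varrho=\|v^0\|$.

The Hessian of the norm at $v^0$ has kernel $\R v^0$. We can therefore choose a basis $f_1,\dots,f_{d-1}$ of $(v^0)^\perp$ such that
\[
 \varphi(\theta)=\varrho^{-1}\Big\|v^0+\sum_a\theta_af_a\Big\|
\]
has Hessian $2I$ at $0$. By homogeneity and compactness, the matrix $(v^0,f_1,\dots,f_{d-1})$ has singular values $\Theta(R)$, and the third derivatives of $\varphi$ on $\Omega$ are $O(1)$. In the coordinates given by this matrix, $\Z^d$ becomes a lattice $\Lambda$ with $M=\Theta(R^d)$. For $c_0$ small, Proposition~\ref{prop:local} applies with $h=d-1$, and $X$ and $Y$ have $\|\cdot\|$-diameter at most $\delta\varrho$. Multiply the costs by $\varrho$. We obtain a network of depth $L=K^{o(1)}$ in which paths from $x$ to $y$ cost at least $\|y-x\|$, with equality attained when $y-x$ is primitive.

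We next make this network undirected. All distances between $X$ and $Y$ lie in $[\varrho_0,\varrho_0+4\delta\varrho]$, where $\varrho_0=(1-2\delta)\varrho$. Delete the inner nodes that lie on no path from $X$ to $Y$. Define a potential $\psi$ to be $0$ on $X$, $\varrho_0$ on $Y$, and the distance from $X$ at each inner node. Replace each arc $(a,a')$ of cost $c$ by an edge of length
\[
 c+\psi(a)-\psi(a')+\varrho_0/L\ \ge\ \varrho_0/L\ \ge\ 2\delta\varrho .
\]
Forward paths from $X$ to $Y$ keep their cost. Any other path from $X$ to $Y$ has at least $L+2$ edges, and so has length at least $\varrho_0+4\delta\varrho$. A path between distinct points of $X$, or of $Y$, has length at least $2\delta\varrho$. Thus no path between two bins is shorter than their distance in the norm.

Let $G$ be the union of these graphs, glued only at the bins. It has $K^{O(1)}n$ edges for each of the $O(\log n)$ values of $R$. Cutting a path at the bins and using the triangle inequality gives $\operatorname{dist}_G(x,y)\ge\|x-y\|$. Conversely, the lattice points on the segment $[x,y]$ are bins, and they divide it into primitive steps. Each step is realized exactly, so equality holds.
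\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
Use the same pairs of tiles, with separate source and sink nodes. The Hessian of $\|\cdot\|^p$ is positive definite away from $0$. Hence there is a matrix $A$, with singular values $\Theta(R)$, such that $\varphi(\theta)=\varrho^{-p}\|v^0+A\theta\|^p$ has Hessian $2I$ at $0$. Apply Proposition~\ref{prop:local} with $h=d$ and $\Lambda=\Z\times A^{-1}\Z^d$, placing the source $x$ at $(0,A^{-1}x)$ and the sink $y$ at $(1,A^{-1}(y-v^0))$. All differences have first coordinate $1$, so they are primitive. Multiply the costs by $\varrho^p$, and make them nonnegative with the potential above, now taken to be $0$ on $Y$. Take the union over all pairs of tiles, and add an arc of cost zero from the source of each bin to its sink.
\end{proof}

\subsection{Proofs of Section~\ref{ssec:low}}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $N_0=\lfloor N/3\rfloor$ and $X=[N_0]^2$. Let $\CV$ be the set of primitive vectors in $[N_0,2N_0)^2$. Coprime pairs have density $6/\pi^2$, so $\#\CV=\Theta(n)$. Given a realizing network with arc set $E$, choose a simple shortest path $\gamma(x,v)$ from $x$ to $x+v$ for each $x\in X$ and $v\in\CV$.

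If $x\ne x'$ lie in $X$, then $w=x'-x$ is not parallel to any $v\in\CV$. If $\gamma(x,v)$ and $\gamma(x',v)$ share a node, exchanging their final parts gives
\begin{equation}\label{eq:swap}
 \|v+w\|+\|v-w\|\le2\|v\|.
\end{equation}

(i) Strict convexity excludes \eqref{eq:swap}, so for fixed $v$ the paths $\gamma(x,v)$ are disjoint. Let $\deg\gamma$ be the sum of the out-degrees of the nodes of $\gamma$. Then $\sum_x\deg\gamma(x,v)\le\#E$. Consider a random walk from $x$ which, at each node, chooses uniformly among stopping and the outgoing arcs. It traces $\gamma(x,v)$ and stops with probability at least $2^{-\deg\gamma(x,v)}$. These events are disjoint, so convexity gives $\sum_v\deg\gamma(x,v)\ge\#\CV\log_2\#\CV$. Summing over $x$ yields $\#E\ge\#X\log_2\#\CV$.

(ii) List $\CV$ as $v_1,v_2,\dots$ by increasing slope. Let $B=3n^3$, and define
\[
 \|v\|=\sum_iB^i|\det(v_i,v)|,\qquad \lambda(v)=-\sum_iB^i\det(v_i,v)\le\|v\|.
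\]
The term $i=j$ excludes \eqref{eq:swap} for $v=v_j$, so the paths $\gamma(x,v_j)$ are again disjoint for fixed $j$. The potential $\psi(a)=\min_{x\in\CL_N}(\lambda(x)+\operatorname{dist}(x,a))$ equals $\lambda$ on the bins. The reduced costs $c(a,a')+\psi(a)-\psi(a')$ are nonnegative, and for $j\ge2$ their sum along $\gamma(x,v_j)$ is
\[
 \|v_j\|-\lambda(v_j)=2\sum_{i<j}B^i\det(v_i,v_j)\in[2B^{j-1},\,4nB^{j-1}].
\]
If $\#E\le n^2$, this path contains an arc with reduced cost in $[2B^{j-1}/n^2,\,4nB^{j-1}]$. These intervals are disjoint for different $j$. Hence $\#E\ge\#X(\#\CV-1)$.
\end{proof}

\begin{remark}\label{rem:code}
Take the Euclidean norm, and assign an arbitrary real number $a_s$ to each squarefree value $s=|v|^2$ with $v\in\CV$. The numbers $\sqrt s$ are linearly independent over $\mathbb Q$, so some $\mathbb Q$-linear map $\R\to\R$ sends each $\sqrt s$ to $a_s$. Apply it to the arc costs. Then $a_s$ is the sum of the new values along any of the $\Theta(n)$ disjoint paths $\gamma(x,v)$. In this sense every exact Euclidean network contains a linear code with many disjoint decoding sets for each symbol.
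\end{remark}

\section{Networks for almost quadratic costs: general theory}\label{sec:theory}

In this section we prove Proposition~\ref{prop:local}, whose hypotheses remain in force.

\subsection{Reduced costs}

We regard $A=(r,w,c)\in\R\times\R^h\times\R$ as a \emph{displacement} $(r,w)$ together with a \emph{cost} $c$. For $\alpha,\theta\in\Omega$ define
\begin{gather*}
 P(\theta)=(1,\theta,\varphi(\theta)),\qquad P'(\theta)w=(0,w,\nabla\varphi(\theta)\cdot w),\qquad \be=(0,0,1),\\
 \langle\alpha,A\rangle=c-r\varphi(\alpha)-\nabla\varphi(\alpha)\cdot(w-r\alpha).
\end{gather*}
We call $\langle\alpha,A\rangle$ the \emph{reduced cost} of $A$ at $\alpha$. For $\alpha=w/r$ it equals $c-r\varphi(w/r)$. Writing $\pm a$ for a number of absolute value at most $a$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
 P(\theta+x)&=P(\theta)+P'(\theta)x+(1\pm\eps)|x|^2\be,\\
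 P'(\theta+x)w&=P'(\theta)w+(2x\cdot w\pm\eps|x||w|)\be .
\end{aligned}
\end{equation}
Every $A$ has a unique \emph{expansion at $\theta$}, namely $A=rP(\theta)+P'(\theta)w'+c'\be$. For $s>0$ we put
\[
 \|A\|_{\theta,s}=|r|+|w'|/s+|c'|/s^2 .
\]
This norm is nonincreasing in $s$.

\begin{lemma}\label{lem:norm}
Let $\alpha,\theta,\theta'\in\Omega$ and $s,\omega>0$.
\begin{itemize}
\item[(a)] $|\langle\alpha,A\rangle|\le2(|\alpha-\theta|^2+s^2)\|A\|_{\theta,s}$.
\item[(b)] If $|\theta-\theta'|\le s$, then $\|A\|_{\theta',s}\le4\|A\|_{\theta,s}$.
\item[(c)] If $|w|\le\eta\omega s$ and $\|A-\omega P(\theta)-P'(\theta)w\|_{\theta,Ds}\le\eta^2\omega/(2D^2)$, then
\[
 \langle\alpha,A\rangle\ge\omega\big(\tfrac12|\alpha-\theta|^2-7\eta^2s^2\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $x=|\alpha-\theta|$. The reduced cost at $\alpha$ is the coefficient of $\be$ in the expansion at $\alpha$. By \eqref{eq:taylor}, $\langle\alpha,P(\theta)\rangle=(1\pm\eps)x^2$ and $|\langle\alpha,P'(\theta)w\rangle|\le3x|w|$, which gives (a). Similarly $\|P(\theta)\|_{\theta',s}\le4$ and $\|P'(\theta)w\|_{\theta',s}\le4|w|/s$, which gives (b). In case (c), these estimates give $\langle\alpha,A\rangle\ge\omega(0.9x^2-3\eta sx-\eta^2s^2)$, and $0.4x^2-3\eta sx\ge-6\eta^2s^2$.
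\end{proof}

\subsection{A locally decodable code}

The points of $[2^b]^t$ have at most $t4^b$ different Euclidean norms, so $k$ of them lie on one sphere about the origin. Let $1\le i\le h$. Concatenating $i$ such points, we obtain distinct vectors $\xi_j\in[2^b]^{it}$ of equal norm, indexed by $j\in[k]^i$. Write $\xi_j=\sum_{\nu\in[b]}2^\nu\xi_j^{\nu}$ with $\xi_j^\nu\in\{0,1\}^{it}$. For $a\in\F_q^b$ put
\[
 \xi_j[a]=\sum_{\nu\in[b]}a_\nu\xi_j^\nu\in\F_q^{it}.
\]
Let $F$ be a function on $[k]^i$ with values in $\R$ or in $\Z/(2q-1)$. In both rings $q(q-1)$ is invertible. For $\zeta\in\F_q^{it}$ and $y\in\F_q$ define
\[
 \Phi_F(\zeta,y)=\frac1{q^b(q-1)}\sum_{j'\in[k]^i}F(j')\big(q\,\mathbf 1[\xi_{j'}\cdot\zeta=y]-1\big),
\]
where the inner product is taken in $\F_q$. In the real case $|\Phi_F|\le K^h\max|F|$.

\begin{lemma}\label{lem:code}
For all $j$ and $\zeta$, the points $\zeta_a=\zeta+\xi_j[a]$ satisfy
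\[
 \sum_{a\in\F_q^b}\Phi_F(\zeta_a,\,\xi_j\cdot\zeta_a)=F(j).
\]
\end{lemma}

\begin{proof}
The terms with $j'=j$ add up to $F(j)$. Let $j'\ne j$. Over the integers, $(\xi_{j'}-\xi_j)\cdot\xi_j=-\frac12|\xi_{j'}-\xi_j|^2\neq0$. So $(\xi_{j'}-\xi_j)\cdot\xi_j^\nu\ne0$ for some $\nu$. This integer has absolute value less than $it2^b<q$, so it is nonzero in $\F_q$. Thus $a\mapsto(\xi_{j'}-\xi_j)\cdot\zeta_a$ is a nonconstant affine function, with exactly $q^{b-1}$ zeros. The terms with this $j'$ therefore cancel.
\end{proof}

\subsection{Hierarchies of directions and lattices}

A \emph{target} is a primitive vector $v=r_v(1,\theta_v)\in\Lambda$ with $|v-(1,0)|\le\delta$. We call $\theta_v$ its \emph{slope}. There are $O(n)$ targets, their slopes are distinct, and $|\theta_v|\le2\delta$.

\begin{definition}\label{def:hier}
A \emph{hierarchy} for a nonempty set of targets has levels $\ell=0,\dots,m$, with $m=O(b/\log b)$. Level $\ell$ consists of
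\begin{itemize}
\item a scale $0<s_\ell=O(\delta)$, a rank $i_\ell\le h$, and a lattice $\Lambda_\ell\subset\R^{1+h}$;
\item a finite set $U_\ell\subset\R^h$ of points of norm $O(\delta)$, at mutual distances at least $s_\ell$;
\item for each $u\in U_\ell$, an $h\times i_\ell$ matrix $O_u$ with orthonormal columns.
\end{itemize}
The set $U_0$ is a single point and $i_0=h$. The set $U_m$ consists of the slopes of the given targets, and $\Lambda_m=Q^{-1}\Lambda$ for a positive integer $Q=K^{O(1)}$. Each step from $\ell-1$ to $\ell$ has one of two types.
\begin{itemize}
\item[(S)] \emph{Shift.} Here $\Lambda_\ell=\Lambda_{\ell-1}$ and $s_\ell\le\eps s_{\ell-1}$. There is a bijection $u\mapsto\tilde u$ from $U_{\ell-1}$ to $U_\ell$ with $|\tilde u-u|\le\eps s_{\ell-1}$.
\item[(R)] \emph{Refinement.} Here $i_\ell=i_{\ell-1}=i\ge1$ and $s_\ell=s_{\ell-1}/D$. Moreover $\Lambda_{\ell-1}\subset\Lambda_\ell$, with cyclic quotient of order $K^i$. Every point of $U_\ell$ has the form $u+s_\ell O_uj$, with $u\in U_{\ell-1}$ and $j\in[k]^i$, and its matrix is $O_u$.
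\end{itemize}
Finally, the following holds if $\ell=0$ or level $\ell$ is followed by a refinement.
\begin{itemize}
\item[(A)] For all $u\in U_\ell$, all $z\in\Lambda_m$, and all vectors $A=rP(u)+P'(u)O_uw$, there is a vector $\tilde A$ with displacement in $z+\Lambda_\ell$ and $\|\tilde A-A\|_{u,s_\ell}\le\eps$.
\end{itemize}
\end{definition}

Since $k=o(D)$, the representation in (R) is unique. The ranks are needed because, for $h\ge2$, the targets in a thin cone may all lie in a proper rational subspace.

\begin{lemma}\label{lem:hier}
The targets can be partitioned into $K^{O(1)}$ classes, each of which has a hierarchy.
\end{lemma}

\begin{proof}
\emph{Step 1: scales.} For a target $v$, let $\pi_v(r,w)=w-r\theta_v$. Then $\pi_v(\Lambda)$ is a lattice in $\R^h$ of covolume $1/(r_vM)$. Its successive minima $\lambda_1(v)\le\dots\le\lambda_h(v)$ are $O(1)$ and their product is at least the covolume, so $1/\lambda_1(v)=O(n)$. After a partition into $O(\log n)^h$ classes, we may assume that $\lambda_i\le\lambda_i(v)<2\lambda_i$ for fixed powers of two $\lambda_1\le\dots\le\lambda_h$. Put $\lambda_{h+1}=\infty$.

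Choose $x_1(v),\dots,x_h(v)\in\Lambda$ whose projections are independent and attain the minima. By adding multiples of $v$, we make their first coordinates lie in $[-1,1]$. Let $L_i(v)$ be the real span of $v,x_1(v),\dots,x_i(v)$. By the definition of the minima,
\begin{equation}\label{eq:span}
 x\in\Lambda,\quad|\pi_v(x)|<\lambda_{i+1}\quad\Longrightarrow\quad x\in L_i(v).
\end{equation}

The levels are divided into phases $i=h,h-1,\dots,0$, and the levels of phase $i$ have rank $i$. Phase $i$ starts at scale $3\sigma_i$, where $\sigma_h=4\delta$. For $i\ge1$, it performs refinements as long as the current scale exceeds $\lambda_i$, and so ends at a scale $\bar s_i\le\lambda_i$. A shift then leads to phase $i-1$, with $\sigma_{i-1}=2\delta\bar s_i$. Phase $0$ is the single level $m$. Note that
\begin{equation}\label{eq:sigma}
 4\sigma_i<\lambda_{i+1}\qquad(0\le i\le h).
\end{equation}
Every refinement starts at a scale larger than $\lambda_1$, so $m=O(1+\log n/\log D)=O(b/\log b)$.

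\emph{Step 2: lattices.} Let $I_\ell$ be the product of the numbers $K^i$ over the refinements after level $\ell$, where $i$ is the rank of the refinement. Those of rank at least $a$ start at scales in $(\lambda_a,s_\ell]$, so
\[
 I_\ell\le D^h\prod_{a=1}^h\max(1,s_\ell/\lambda_a).
\]
Consider the tube
\[
 \CT_\ell(v)=\{(r,w):|r|\le2,\ |\pi_v(r,w)|\le2hs_\ell\},
\]
and let $\nu$ be the number of points of $\Lambda$ in it. Each sum $\sum n_ax_a(v)$ with integers $0\le n_a\le s_\ell/\lambda_a$ can be moved into the tube by adding a multiple of $v$. Hence $\nu\ge I_\ell/D^h$.

Choose a homomorphism $\chi:\Lambda\to\Z/I_0$ uniformly at random, and let $\Gamma_\ell$ be the kernel of $\chi$ modulo $I_\ell$. Call $\chi$ \emph{good} for $v$ if $\chi(v)$ generates $\Z/I_0$ and, for each $\ell$, the set $2\CT_\ell(v)$ contains at most $K\nu/I_\ell$ nonzero points of $\Gamma_\ell$.

If $x$ is primitive, then $\chi(x)$ is uniform, so $ax\in\Gamma_\ell$ with probability $\gcd(a,I_\ell)/I_\ell$. Since $I_\ell$ is a power of $q$, we have $\sum_{a=1}^{a_0}\gcd(a,I_\ell)\le(1+\log_qI_\ell)a_0$ for every $a_0$. Also, $2\CT_\ell(v)$ contains $O(\nu)$ lattice points, because it is covered by $O(1)$ translates of $\frac12\CT_\ell(v)$. Grouping these points by rays, we see that the expected number of nonzero points of $\Gamma_\ell$ among them is $O(\nu\log n/I_\ell)$. By Markov's inequality, $\chi$ fails to be good with probability at most $1/q+O(m\log n/K)\le1/2$. After a further partition into $O(\log n)$ classes, we may assume that one $\chi$ is good for all targets.

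Put $\Lambda_\ell=Q^{-1}\Gamma_\ell$, with $Q$ to be chosen in Step 4. As $\chi$ is onto and $I_m=1$, these lattices have the required quotients. Each fibre of $\chi$ modulo $I_\ell$ contains at most $1+K\nu/I_\ell$ lattice points of the tube. So the image of the tube in $\Z/I_\ell$ has density at least $1/(D^h+K)$. It is symmetric, and it contains $0$ and the generator $\chi(v)$. The associated Cayley graph has diameter at most $3(D^h+K)$, because every third vertex on a shortest path has a neighbourhood disjoint from the others. Therefore
\begin{equation}\label{eq:coset}
 \text{every coset of $\Gamma_\ell$ in $\Lambda$ meets }K^{O(1)}\CT_\ell(v).
\end{equation}

\emph{Step 3: points.} We attach to each target one point at each level. At the start of phase $i$, the class is divided into groups, and the slopes in each group have diameter at most $\sigma_i$. For $i=h$ there is one group.

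Choose a representative $v$ of each group. By \eqref{eq:span} and \eqref{eq:sigma}, the group lies in $L=L_i(v)$. For $i=0$ this means that the group is $\{v\}$, and we attach the point $\theta_v$. For $i\ge1$, the set $\{\theta:(1,\theta)\in L\}$ is an affine $i$-plane. Parametrize it as $o+Oy$, where $O$ has orthonormal columns, so that the slopes of the group have $y\in[0,3\sigma_i)^i$. Let $s^{(1)},s^{(2)},\dots$ be the scales reached by the refinements of this phase. Expanding in base $D$, we write the coordinate $y$ of each target as
\[
 y=\sum_as^{(a)}(kj'_a+j_a)+y'+y''.
\]
Here $j_a\in[k]^i$ and $j'_a\in[\lceil D/k\rceil]^i$, the vector $y'$ lies in $[0,\bar s_i)^i\cap(\delta\bar s_i/h)\Z^i$, and $|y''|\le\delta\bar s_i$. Split the whole class according to the values of all $j'_a$ and of $y'$. By \eqref{eq:budget}, this creates $K^{O(1)}$ subclasses.

Within a subclass, all members of a group receive the point $o+O(k\sum_as^{(a)}j'_a+y')$ at the first level of the phase. The points of a target at the following levels are obtained by adding its vectors $s^{(a)}Oj_a$ one at a time. All these points have matrix $O$. The last one is within $\delta\bar s_i$ of the slope of the target. The targets that share it form a group for the next phase.

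After $h$ phases there are $K^{O(1)}$ final classes. For each of them, let $U_\ell$ be the set of points attached to its targets at level $\ell$. Such a point is within $O(s_\ell)$ of the slope of its target. Hence the shift after phase $i$ moves points by $O(\delta\bar s_i)\le\eps\bar s_i$. Points of one group at level $\ell$ differ by elements of $s_\ell O\Z^i$. Points of different groups in phase $i<h$ lie within $O(\delta\bar s_{i+1})$ of distinct points of the last level of the previous phase. By induction, the points of $U_\ell$ are $s_\ell$-separated, and (S) and (R) hold.

\emph{Step 4: property (A).} Let $u$ be attached to the target $v'$ at a level $\ell$ of phase $i$, and let $v$ and $L$ belong to its group. At the levels considered in (A), we have $\lambda_i\le K^{O(1)}s_\ell$. We claim that $L$ has a basis of vectors $x\in\Lambda$ with first coordinate in $[-2,2]$ and $|\pi_{v'}(x)|\le4\lambda_i$. If $\sigma_i\le\lambda_i$, take $v,x_1(v),\dots,x_i(v)$. Otherwise take $v',x_1(v'),\dots,x_i(v')$. These satisfy $|\pi_v(x)|\le4\sigma_i$, so they lie in $L$ by \eqref{eq:span} and \eqref{eq:sigma}.

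The displacement $a$ of the vector $A$ in (A) lies in $L$. Rounding in this basis, we find $x\in\Lambda$ with $x-Qa\in K^{O(1)}\CT_\ell(v')$. By \eqref{eq:coset}, we can also arrange that $x\in Qz+\Gamma_\ell$. Let $(r',w')=x/Q-a$. Since $|u-\theta_{v'}|=O(s_\ell)$, we have $|r'|+|w'-r'u|/s_\ell\le K^{O(1)}/Q$, where the numerator does not depend on $Q$. For a suitable $Q=K^{O(1)}$, the vector $\tilde A=A+r'P(u)+P'(u)(w'-r'u)$ satisfies (A).
\end{proof}

\subsection{The recursive construction}

Fix a hierarchy. Define weights by $\omega_m=1$, with $\omega_{\ell-1}=\omega_\ell$ across a shift and $\omega_{\ell-1}=\omega_\ell/(3T)$ across a refinement. Define tolerances $\kappa_\ell=6^{m-\ell}K^{-3}$. By \eqref{eq:budget},
\begin{equation}\label{eq:small}
 \omega_\ell=K^{-o(1)},\qquad \kappa_\ell=K^{-3+o(1)}\le\eta^2\omega_\ell/(2D^2).
\end{equation}

A \emph{kernel} at level $\ell$ is a map $\Psi:U_\ell\to\R^{h+2}$ with two properties. First, its displacements lie in one coset $z+\Lambda_\ell$, with $z\in\Lambda_m$. Second, there is $\beta\in\R^{i_\ell}$ with $|\beta|\le\eta\omega_\ell s_\ell$ such that
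\begin{equation}\label{eq:kernel}
 \|\Psi(u)-\omega_\ell P(u)-P'(u)O_u\beta\|_{u,Ds_\ell}\le\kappa_\ell\qquad(u\in U_\ell).
\end{equation}
No regularity is assumed of the error in \eqref{eq:kernel}. By Lemma~\ref{lem:norm}(c),
\begin{equation}\label{eq:honest}
 \langle\alpha,\Psi(u)\rangle\ge\omega_\ell\big(\tfrac12|\alpha-u|^2-7\eta^2s_\ell^2\big)\qquad(\alpha\in\Omega).
\end{equation}

We shall use infinite layered networks in which each node has a position in $\R^{1+h}$; several nodes may share a position. These networks are periodic under translation by $\Lambda_0$, and their \emph{size} is the number of arcs per period. The \emph{vector} of a path consists of its change of position and its cost. A \emph{module} for $\Psi$ is such a network whose first layer is $\Lambda_\ell$ (the entries), whose last layer is $z+\Lambda_\ell$ (the exits), and which has the following properties.
\begin{itemize}
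\item[(M1)] For each entry and each $u\in U_\ell$, some path from that entry to an exit has vector $\Psi(u)$.
\item[(M2)] Every path from an entry to an exit is \emph{exact} or \emph{expensive}. Exact means that its vector is $\Psi(u)$ for some $u$, called its label. Expensive means that its reduced cost is at least $\omega_\ell s_\ell^2/(20T)$ at every $\alpha\in\Omega$.
\end{itemize}

\begin{lemma}\label{lem:module}
Let $W=24\cdot3^hTq^4$. Every kernel at level $\ell$ has a module of size at most $K^hW^\ell[\Lambda_\ell:\Lambda_0]$, whose arcs have displacement $O(1)$. Its depth is at most $(6T)^\ell$ and is the same for all kernels at level $\ell$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. At level $0$ the kernel has a single value, of displacement $O(1)$. We take one arc with this vector from each entry.

Suppose that the step to level $\ell$ is a shift. By Lemma~\ref{lem:norm}(b) and \eqref{eq:taylor},
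\[
 \|\Psi(\tilde u)-\omega_{\ell-1}P(u)\|_{u,Ds_{\ell-1}}\le4\kappa_\ell+O(\eps)\le\kappa_{\ell-1}.
\]
So $u\mapsto\Psi(\tilde u)$ is a kernel at level $\ell-1$, with $\beta=0$. Its module is also a module for $\Psi$.

Now suppose that the step is a refinement of rank $i$. Write
\[
 s=s_\ell,\quad S=Ds=s_{\ell-1},\quad\omega=\omega_\ell,\quad\omega'=\frac\omega{3T},\quad\beta'=\frac\beta{3T},\quad\kappa=\kappa_\ell.
\]
Below, $u$ ranges over $U_{\ell-1}$, and $j\in[k]^i$ is called a \emph{digit}. We abbreviate $\|\cdot\|_u=\|\cdot\|_{u,S}$ and $u_j=u+sO_uj\in\Omega$. The pair $(u,j)$ is \emph{admissible} if $u_j\in U_\ell$.

\medskip
\emph{Step 1: a quadratic model.} Let $\rho$ generate $\Lambda_\ell$ modulo $\Lambda_{\ell-1}$, and put $\rho(\tau)=\sum_{a=1}^i\tau_aK^{a-1}\rho$ for $\tau\in\Z^i$. The points $\rho(\tau)$ with $\tau\in[K]^i$ represent each coset once.

Using (A), choose vectors $A(u),Z(u)$ and matrices $B(u),C(u)$ with $i$ columns, as in the following table. Each vector or column is within $\eps$ of its ideal value in the norm $\|\cdot\|_u$.
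\[
\begin{array}{c|c|c}
 &\text{ideal value}&\text{displacement in}\\ \hline
 A(u)&\omega'P(u)+P'(u)O_u\beta'&\Lambda_{\ell-1}\\
 B(u)&\frac32\omega'sP'(u)O_u&\Lambda_{\ell-1}\\
 C(u)&0&K^{a-1}\rho+\Lambda_{\ell-1}\ \text{(column $a$)}\\
 Z(u)&0&z+\Lambda_{\ell-1}
\end{array}
\]
Define
\[
 c(j)=\tfrac32\big(\omega's^2|j|^2+2s\beta'\cdot j\big),\qquad H(u,j)=\tfrac32A(u)+B(u)j+c(j)\be.
\]
Completing the square gives $c(j)\ge-\frac32\eta^2\omega's^2$. With the ideal values in place of $A$ and $B$, the vector $2TH(u,j)$ would equal
\[
 \omega P(u)+P'(u)O_u(\beta+\omega sj)+(\omega s^2|j|^2+2s\beta\cdot j)\be.
\]
Comparing with \eqref{eq:taylor}, we obtain, for all $u$ and $j$,
\begin{equation}\label{eq:model}
 \|2TH(u,j)-\omega P(u_j)-P'(u_j)O_u\beta\|_u=O(TK\eps)=o(\kappa).
\end{equation}
Parts (b) and (c) of Lemma~\ref{lem:norm} then give
\begin{equation}\label{eq:H}
 \langle\alpha,2TH(u,j)\rangle\ge\omega\big(\tfrac12|\alpha-u_j|^2-7\eta^2s^2\big).
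\end{equation}

\medskip
\emph{Step 2: the correction.} Let $(u,j)$ be admissible. The displacement of $\Psi(u_j)-2TH(u,j)-Z(u)$ lies in $\Lambda_\ell$. So we can write
\begin{equation}\label{eq:dec}
 \Psi(u_j)=2TH(u,j)+Z(u)+C(u)\sigma(u,j)+E(u,j)+F(u,j)\be.
\end{equation}
Here $\sigma(u,j)\in[K]^i$ is chosen so that $E(u,j)$ has displacement in $\Lambda_{\ell-1}$. The number $F(u,j)\in[0,K^{-h-1}s^2)$ is chosen so that, in the expansion of $E(u,j)$ at $u$, the coefficient of $\be$ is an integer multiple of $K^{-h-1}s^2$. By \eqref{eq:kernel}, Lemma~\ref{lem:norm}(b), and \eqref{eq:model},
\[
 \|E(u,j)\|_u\le4\kappa+o(\kappa)\le5\kappa.
\]

For each $u$, choose among the vectors $E(u,j)$ a maximal family $E_1(u),\dots,E_J(u)$ with distinct subset sums. A subset sum is determined by its displacement, which is a point of $\Lambda_m$ of length $O(J)$, and by its coefficient of $\be$, which has $JK^{O(1)}$ possible values. Thus $2^J\le((J+1)n)^{O(1)}$, and $J=O(\log n)$. We pad with zero vectors so that $J$ does not depend on $u$. By maximality,
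\begin{equation}\label{eq:diss}
 E(u,j)=\sum_{\nu=1}^Je_\nu(u,j)E_\nu(u),\qquad e_\nu(u,j)\in\{-1,0,1\}.
\end{equation}
Extend $\sigma$, $F$, and the $e_\nu$ by zero to the pairs that are not admissible.

\medskip
\emph{Step 3: rounds.} We describe the module as a nondeterministic program. Its \emph{state} consists of a register $\tau\in[3K]^i$ and a memory with at most $4q^4$ values. Between instructions, a node is specified by a position and a state. A \emph{call} consists of a separate module of level $\ell-1$ for each state, translated as needed. Its kernel may depend on the state, and it leaves the state unchanged. Every other instruction is one layer of arcs that change only the state. Arcs that would take $\tau$ out of its range are omitted.

The program has $T$ rounds. Each round comes with a function $f:[k]^i\to\F_q$ and an \emph{extra term} $\Xi(u)$, which may depend on the state. With $\tau$ always denoting the current register, a round is as follows.
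\begin{enumerate}
\item Call the kernel $A-B\tau+\Xi$.
\item Choose any digit $j$, pay $c(j)$, replace $\tau$ by $\tau+j$, and store $f(j)$ in the memory.
\item Call the kernel $A+2B\tau$.
\item Choose any digit $j'$, pay $c(j')$, and replace $\tau$ by $\tau-j'$.
\item Call the kernel $A-B\tau$.
\item Update the state, at no cost.
\end{enumerate}
Suppose that the three calls are exact with the same label $u$. Since $-\tau+2(\tau+j)-(\tau+j-j')=j+j'$, the vector of the round is
\begin{equation}\label{eq:round}
 H(u,j)+H(u,j')+\Xi(u).
\end{equation}
If $j=j'$, the register has its initial value again before the update.

An entry $x\in\Lambda_\ell$ starts with blank memory, and with the register $\tau\in[K]^i$ for which $x\in\rho(\tau)+\Lambda_{\ell-1}$. We add $-C\tau$ to the kernel of the very first call, and $Z+C\tau$ to that of the very last call. Between these two calls, the positions between instructions lie in $\Lambda_{\ell-1}$. The last call ends in $z+\Lambda_\ell$, and the last update leads to the exit at the current position.

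\medskip
\emph{Step 4: the program.} We explain the instructions as if all calls had the same label $u$ and all digits were equal to $j$. The instructions themselves use only the state, so they are defined on every path.

The basic routine \emph{decodes} a table $F^*(u,j)$ with values in $\R$ or $\Z/(2q-1)$. Let $\zeta\in\F_q^{it}$ consist of the $t$ lowest base-$q$ places of each coordinate of the register. For each $a\in\F_q^b$ in turn, the routine does the following.
\begin{itemize}
\item In $it$ rounds, it reads the coordinates of $\xi_j[a]$ as the values $f(j)$, and adds them to those of $\zeta$ modulo $q$.
\item In $it$ rounds, it reads the coordinates of $\xi_j$ and accumulates $y=\xi_j\cdot\zeta$ in the memory.
\item It performs one \emph{evaluation round}.
\item In $it$ rounds, it subtracts $\xi_j[a]$ from $\zeta$.
\end{itemize}
For a real table, the evaluation round has $\Xi(u)=\Phi_{F^*(u,\cdot)}(\zeta,y)\be$. By Lemma~\ref{lem:code}, these terms add up to $F^*(u,j)\be$.

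For a table with values in $\Z/(2q-1)$, the update before the evaluation round \emph{guesses} an element $g$ of this ring, with one arc for each value. The evaluation round has the \emph{penalty} $\Xi(u)=s^2\be$ if $g\ne\Phi_{F^*(u,\cdot)}(\zeta,y)$, and $\Xi(u)=0$ otherwise. Its update adds $g$ to a running sum, which starts at zero. If there is no penalty, the final sum is $F^*(u,j)$, again by Lemma~\ref{lem:code}.

In both cases the register is restored. The memory holds $f(j)$, $y$, $g$, and the running sum, so it has at most $4q^4$ values. The whole program is the following, with $\Xi=0$ unless stated otherwise.
\begin{itemize}
\item[(P1)] Decode the indicator of admissibility modulo $2q-1$. Continue only if the result is $1$.
\item[(P2)] Decode the real table $F$.
\item[(P3)] For each $\nu\le J$, decode $e_\nu$ modulo $2q-1$. Continue only if the result is some $e\in\{-1,0,1\}$, and perform a round with $\Xi(u)=eE_\nu(u)$.
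\item[(P4)] Decode modulo $2q-1$, one at a time, the bits of the coordinates of $\sigma$. Whenever the result is $1$, add the corresponding power of two to that coordinate of $\tau$.
\end{itemize}
There are $O(b^4)$ decodings, of $O(b^2q^b)$ rounds each. This is $o(T)$ rounds in total, and we add idle rounds at the end to reach $T$.

\medskip
\emph{Step 5: the calls are legitimate.} The extra terms in (P2) have cost at most $s^2/K$ in absolute value. Hence every extra term other than a penalty satisfies
\begin{equation}\label{eq:extra}
 \|\Xi(u)\|_u\le5\kappa.
\end{equation}
A penalty has $\|s^2\be\|_{u,DS}=D^{-4}\le\kappa$. Therefore each kernel that we call differs from
\[
 \omega'P(u)+P'(u)O_u\big(\beta'+\tfrac32a\omega's\tau\big),\qquad a\in\{-1,2\},
\]
by at most $5\kappa+O(K\eps)\le\kappa_{\ell-1}$ in the norm $\|\cdot\|_{u,DS}$. Moreover,
\[
 \big|\beta'+\tfrac32a\omega's\tau\big|=O(K\omega's)\le TK\omega's=\eta\omega'S.
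\]
For a fixed state, the displacements lie in one coset of $\Lambda_{\ell-1}$ in $\Lambda_m$. So these maps are kernels at level $\ell-1$, and the induction hypothesis applies.

There are $3T$ calls, $3T$ other layers of out-degree at most $K^h$, and at most $4q^4(3K)^i$ states. The size is therefore at most
\[
 3T\cdot4q^4(3K)^i\cdot\big(K^hW^{\ell-1}+K^h\big)[\Lambda_{\ell-1}:\Lambda_0]\le K^hW^\ell[\Lambda_\ell:\Lambda_0].
\]
The assertions on the depth and on the displacements of arcs are immediate.

\medskip
\emph{Step 6: properties (M1) and (M2).} Call a path from an entry to an exit \emph{regular} if all its calls are exact with one label $u$, all its digits are equal to one $j$, and it incurs no penalty. Then $(u,j)$ is admissible by (P1). The extra terms add up to $F(u,j)\be+E(u,j)$, by (P2), (P3), and \eqref{eq:diss}. By (P4), the final register exceeds the initial one by $\sigma(u,j)$. So \eqref{eq:round} and \eqref{eq:dec} show that the vector of the path is $\Psi(u_j)$.

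For every entry and every admissible $(u,j)$, a regular path exists. Indeed, (M1) holds for the calls, and the register stays in $[2K]^i$ between rounds and in $[3K]^i$ within them. This proves (M1).

It remains to show that a path $\gamma$ which is not regular is expensive. Fix $\alpha\in\Omega$. By (M2) and \eqref{eq:honest} at level $\ell-1$, each call contributes at least $-7\eta^2\omega'S^2$ to the reduced cost. Each of the $2T$ payments $c(j)$ contributes at least $-\frac32\eta^2\omega'S^2$.

Suppose first that some call is expensive, or is exact with a label $u$ such that $|\alpha-u|\ge S/2$. This call contributes at least $\omega'S^2/(20T)$. So the reduced cost of $\gamma$ is at least
\[
 \omega'S^2\Big(\frac1{20T}-24T\eta^2\Big)\ge\frac{\omega'S^2}{40T}\ge\frac{\omega s^2}{20T}.
\]

Otherwise all calls are exact, with labels at distance less than $S/2$ from $\alpha$. Since $U_{\ell-1}$ is $S$-separated, they have the same label $u$. Let $j_1,\dots,j_{2T}$ be the digits of $\gamma$. By \eqref{eq:round}, its vector is the sum of the $H(u,j_a)$, the extra terms, and $Z(u)+C(u)(\tau_{\rm final}-\tau_{\rm initial})$. Apart from the $H(u,j_a)$ and the penalties, these terms have total reduced cost at most
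\[
 O(T\kappa S^2)=K^{-1+o(1)}s^2\le\eta^2\omega s^2
\]
in absolute value, by \eqref{eq:extra}, Lemma~\ref{lem:norm}(a), and \eqref{eq:small}. By \eqref{eq:H}, the reduced cost of $\gamma$ is thus at least
\[
 \frac\omega{4T}\sum_{a=1}^{2T}|\alpha-u_{j_a}|^2+s^2\cdot\#\{\text{penalties}\}-8\eta^2\omega s^2 .
\]
As $\gamma$ is not regular, it has a penalty or two different digits. In the latter case $|\alpha-u_{j_a}|\ge s/2$ for some $a$. In both cases the reduced cost is at least
\[
 \omega s^2\Big(\frac1{16T}-8\eta^2\Big)\ge\frac{\omega s^2}{20T}.
\]
This proves (M2).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

Take one class from Lemma~\ref{lem:hier}, with its hierarchy, and define
\[
 \Psi(\theta_v)=r_vP(\theta_v)=\big(v,\ r_v\varphi(\theta_v)\big).
\]
Since $|r_v-1|\le\delta\le\kappa_m$ and $v\in\Lambda_m$, this is a kernel at level $m$, with $\beta=0$ and $z=0$. Its reduced costs are nonnegative, because $\varphi$ is convex. Consider its module from Lemma~\ref{lem:module}. By (M2), every path from an entry to an exit has nonnegative reduced cost at every $\alpha\in\Omega$. For a path from $x\in X$ to $y\in Y$, with $y-x=(r,w)$, take $\alpha=w/r$. This shows that its cost is at least $r\varphi(w/r)$. By (M1), equality is attained if $y-x$ belongs to the class.

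Keep only the arcs that lie on paths from $X$ to $Y$. By \eqref{eq:budget}, the depth is $K^{o(1)}$, so these arcs lie in a ball of radius $K^{o(1)}$. Property (A) at level $0$, where the rank is $h$, shows that every point of $\R^{1+h}$ is within distance $1$ of $\Lambda_0$. The ball therefore contains at most $K^{o(1)}/\operatorname{covol}(\Lambda_0)$ translates of each arc. Since $\operatorname{covol}(\Lambda_0)=[\Lambda_m:\Lambda_0]/(Q^{h+1}M)$, the number of arcs that remain is at most
\[
 K^{o(1)}K^hW^mQ^{h+1}M=K^{O(1)}M.
\]
Finally, take the union of these networks over the $K^{O(1)}$ classes, glued along $X$ and $Y$, and subdivide arcs so that all depths agree. Every primitive difference $y-x$ is a target, and so belongs to some class. This completes the proof. \qed

\section{Conclusion}\label{sec:concl}

The quadratic size of the coprime network of \cite{BGV} comes from requiring the network to be geometric. With abstract auxiliary nodes, the Euclidean metric of a grid has an exact realization with $n^{1+o(1)}$ edges in every fixed dimension, and Wasserstein distances of every order have exact flow formulations of that size. In the plane, the optimal size is $\Theta(n)$ for the 1-norm and the $\infty$-norm, lies between $\Omega(n\log n)$ and $n^{1+o(1)}$ for the Euclidean norm, and is $\Theta(n^2)$ for the worst norm.

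These results concern the size of the formulation. The arc costs are real numbers, we have not analysed the time needed to compute them, and the factor $\Sigma(n)^{O(1)}$ is far too large for images of practical size. It remains open whether $n(\log n)^{O(1)}$ arcs suffice in the Euclidean case, and whether a simpler exact network of subquadratic size can be useful in computations.

\end{document}
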